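# Enforcing Strict Min–Max Control Barrier Functions with Disjunctions Through a Single Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider input-affine systems with convex input constraints, and barrier functions that are nested minima and maxima of finitely many $C^1$ functions. Such barriers encode Signal Temporal Logic (STL) tasks with disjunctions. Wiltz and Dimarogonas proposed applying the smallest input that satisfies the directional-derivative control barrier function (CBF) condition. We show that this closed loop can have no solution, even for polynomial data, and we replace their invariance theorem by three results. First, suppose the CBF condition holds strictly, with a locally uniform margin and locally bounded inputs. Then a single convex program defines a closed loop that has Carathéodory solutions, all of which are safe. Neither concavity nor compatibility of different disjuncts is needed. Second, suppose the safe set is bounded and each currently maximal conjunction can be enforced strictly. Then solving one convex program per sample is safe from any state with positive barrier value if sampling is fast enough, and the inputs converge strongly along subsequences. Third, let the data be smooth and the input set polyhedral. For almost every choice of polynomial time offsets, the strict CBF condition implies the condition on conjunctions, and the resulting trajectories solve the original nonconvex problem exactly at almost every time.

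## I. Introduction

Many control tasks leave a choice. A vehicle may have to clear a lane within two seconds, either to the left or to the right, while staying on the road. STL [2] expresses such tasks, and time-varying CBFs turn them into constraints on the input [3]. Conjunctions become minima and disjunctions become maxima. The difficulty lies at states where two alternatives are equally good: in the middle of the lane, no input makes progress on both.

Most nonsmooth CBF methods exclude this situation. The Boolean CBFs of [4], the transition functions of [5] and the combinatorial CBFs of [6], [7] require one input that serves all tied components, at least on the boundary of the safe set. In return, [5]–[7] obtain continuous feedback for continuous dynamics. Jiang and Clark [8] remove this compatibility requirement for unions of smooth CBFs by switching with hysteresis, but do not treat nested conjunctions or optimality across the alternatives. Other work extends the temporal side to nested operators [9], [10], which we do not pursue.

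Wiltz and Dimarogonas [1] constrain only the directional derivative of the whole barrier and apply the smallest admissible input. Their main theorem [1, Thm. 8] states, for concave predicates of relative degree one, that the barrier is a CBF and that this controller keeps the safe set invariant. The statement needs repair. Under its assumptions the barrier need not be a CBF, and when it is one, the closed loop need not have a solution (Section IV).

In this paper, we prove an invariance theorem that includes existence of solutions. It covers arbitrary $C^1$ predicates, input constraints and a nominal controller.

- For a strict CBF, one convex program gives a safe closed loop with Carathéodory solutions, although the program may be infeasible at some states (Theorem 5). For compact input sets and positive barrier values, the CBF condition is necessary and sufficient up to an arbitrarily small change of rate (Corollary 6).
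- For a bounded safe set and under a clause-wise CBF condition, a sampled controller solving one convex program per step is safe from states with positive barrier value. Along subsequences, its inputs converge in $L^2$ (Theorem 7).
- For smooth data, polyhedral inputs and almost all polynomial time offsets, every strict CBF satisfies the clause-wise condition. The trajectories of Theorems 5(c) and 7(b) then solve the nonconvex problem of [1] exactly at almost every time (Theorem 8), although that problem is NP-hard pointwise.

Our existence proof first convexifies the dynamics and then shows that the convexification is not used. This strategy comes from projected dynamical systems, where it applies to Clarke regular sets [11], [12] and to sectors [13]; a related inclusion with definable data is treated in [14]. Using a chain rule to remove a convexification goes back to [15] and to work on nonconvex gradient flows [16], [17]. The genericity proof uses the dimension count behind Thom's jet transversality theorem. The sampled program is a linearized discrete-time CBF condition, cf. [18], and relaxations by the gap to the barrier value also appear in [5]–[7].

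Section II fixes the setting, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are collected in the appendix.

*Notation.* The convex hull is denoted by $\operatorname{co}$, and "a.e." refers to Lebesgue measure. Gradients are row vectors taken with respect to $y=(t,x)$. We write $b'(y;w):=\lim_{\delta\downarrow0}(b(y+\delta w)-b(y))/\delta$. A *rate* is a locally Lipschitz, strictly increasing function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

## II. Preliminaries

### A. System Dynamics

On $\mathcal T=[t_1,t_2]$, consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$

where $f,g$ are continuous and $\mathcal U\subseteq\mathbb R^m$ is nonempty, closed and convex. Put $F(y,u):=(1,f(x)+g(x)u)$.

A *trajectory* consists of a locally absolutely continuous $y(t)=(t,x(t))$ and a measurable, locally bounded $u$ that satisfy (1) a.e. on a nontrivial interval. It is a (Carathéodory) *solution* of a control law if, for a.e. $t$, the law is defined at $y(t)$ and admits the value $u(t)$.

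### B. Nonsmooth Time-Varying Control Barrier Functions

A *barrier function* (BF) $b$ is the value at the root of a finite tree whose inner nodes take minima or maxima and whose leaves carry functions $b_i\in C^1(\mathbb R^{1+n})$, $i\in\mathcal I$. Different leaves have different indices, even if they carry the same function. The set of *active leaves* is $\mathcal A(y):=\{i\mid b_i(y)=b(y)\}$. By continuity, $\mathcal A(y')\subseteq\mathcal A(y)$ for $y'$ near $y$.

A *clause* $\mathcal S\subseteq\mathcal I$ is the set of leaves reached from the root by keeping all children of each minimum and one child of each maximum. Thus $b=\max_{\mathcal S}\min_{i\in\mathcal S}b_i$. We use three further terms.

- A clause is *active* at $y$ if $\min_{i\in\mathcal S}b_i(y)=b(y)$.
- A clause is *leading* at $y$ if every child kept at a maximum attains that maximum at $y$.
- The point $y$ is *conjunctive* if every active clause contains $\mathcal A(y)$. In this case $b=\min_{i\in\mathcal A(y)}b_i$ near $y$.

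Leading clauses are active, and one can be found in time linear in the size of the tree. The set on which a given clause is leading is closed. The directional derivative of $b$ is

$$b'(y;w)=\max_{\mathcal S\text{ active at }y}\ \min_{i\in\mathcal S\cap\mathcal A(y)}\nabla b_i(y)\,w.\tag{2}$$

Fix a rate $\alpha$ and a level $\ell\le0$. The *safe set* and the *design region* are

$$\mathcal C:=\{y\mid t\in\mathcal T,\ b(y)\ge0\},\qquad\mathcal D:=\{y\mid t_1\le t<t_2,\ b(y)>\ell\}.$$

The choice $\ell=0$ covers initial points with $b>0$, and $\ell<0$ also covers those with $b=0$.

**Definition 1 (CBF).** The BF $b$ is a *CBF* if, for every bounded $\mathcal Z\subseteq\mathcal D$ with $\inf_{\mathcal Z}b>\ell$, there are $M<\infty$ and $\varepsilon\ge0$ such that each $y\in\mathcal Z$ admits a $v\in\mathcal U$ with

$$\|v\|\le M,\qquad b'(y;F(y,v))\ge-\alpha(b(y))+\varepsilon.\tag{3}$$

It is a *strict CBF* if $\varepsilon$ can always be chosen positive.

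With $\varepsilon=0$, this is the condition of [1, Def. 2], required on $\mathcal D$ and with locally bounded inputs. For $\ell=0$, a CBF with rate $\alpha$ is a strict CBF with rate $(1+\eta)\alpha$ for every $\eta>0$.

Define

$$r_i(y,u):=\nabla b_i(y)F(y,u)+\alpha(b(y)),$$

which is continuous, and affine in $u$. A set $\mathcal P\subseteq\mathcal I$ is *strictly feasible* at $y$ if some $v\in\mathcal U$ satisfies $r_i(y,v)>0$ for all $i\in\mathcal P$.

**Definition 2.** The BF $b$ is *clause-wise strict* if $\mathcal S\cap\mathcal A(y)$ is strictly feasible at $y$ whenever $t\in\mathcal T$, $b(y)>\ell$ and $\mathcal S$ is leading at $y$.

Different clauses may use different inputs. The next lemma is a form of the standard chain rule for nonsmooth functions, cf. [19].

**Lemma 1.** For a trajectory, the following are equivalent:

1. $b'(y(t);F(y(t),u(t)))\ge-\alpha(b(y(t)))$ for a.e. $t$.
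2. For a.e. $t$, $r_i(y(t),u(t))\ge0$ for all $i\in\mathcal A(y(t))$.
3. For a.e. $t$,
$$\tfrac{d}{dt}b(y(t))\ge-\alpha(b(y(t))).\tag{4}$$

If they hold and the initial point $y_0=(t_0,x_0)$ satisfies $b(y_0)\ge0$, then $b(y(t))\ge e^{-L(t-t_0)}b(y_0)$, where $L$ is a Lipschitz constant of $\alpha$ on $[0,b(y_0)]$.

**Lemma 2.**

(a) Let $\mathcal S$ be leading and $\mathcal S'$ active at $y$. If $\mathcal S'\cap\mathcal A(y)\subseteq\mathcal S$, then $\mathcal S'\cap\mathcal A(y)=\mathcal S\cap\mathcal A(y)$.

(b) A clause-wise strict BF is a strict CBF.

### C. Signal Temporal Logic

We use the fragment of [1] with the usual semantics [2], evaluated at time $0$:

$$\psi::=p\mid\psi_1\wedge\psi_2\mid\psi_1\vee\psi_2,$$
$$\phi::=\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\mathsf F_{[a_1,a_2]}\psi\mid\mathsf G_{[a_1,a_2]}\psi\mid\psi_1\mathsf U_{[a_1,a_2]}\psi_2.$$

A predicate $p$ is an inequality $h(x)\ge0$ with $h\in C^1$. The operators $\mathsf F$ and $\mathsf G$ require $\psi$ at some time and at all times of $[a_1,a_2]$, respectively. We replace an until formula by the stronger formula $\mathsf G_{[0,t']}\psi_1\wedge\mathsf F_{[t',t']}\psi_2$ for a chosen $t'\in[a_1,a_2]$. The $\mathsf F$- and $\mathsf G$-subformulas are called *atoms*.

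## III. Main Results

### A. Construction of BFs

We follow the construction of [1], [3]. Let $h_\psi$ be obtained from $\psi$ by replacing predicates, $\wedge$ and $\vee$ by their functions, $\min$ and $\max$. To an atom $\nu$ with argument $\psi$, assign $B_\nu(t,x):=h_\psi(x)+\gamma_\nu(t)$ with $\gamma_\nu\in C^1$, and a deadline $\beta_\nu$:

- For $\mathsf F_{[a_1,a_2]}\psi$, require $\beta_\nu\in[a_1,a_2]$ and $\gamma_\nu(\beta_\nu)\le0$.
- For $\mathsf G_{[a_1,a_2]}\psi$, require $\beta_\nu=a_2$ and $\gamma_\nu\le0$ on $[a_1,a_2]$.

At time $t$, the atom is *violated* if $B_\nu(y(s))<0$ for some $s\in[0,\min\{t,\beta_\nu\}]$. Otherwise it is *pending* if $t<\beta_\nu$ and *fulfilled* if $t\ge\beta_\nu$. The *mode* $\sigma(t)$ records these labels.

Substitute $-\infty$, $B_\nu$ and $+\infty$ for the violated, pending and fulfilled atoms of $\phi$, and read $\wedge,\vee$ as $\min,\max$. The result $b^\sigma$ is either identically $\pm\infty$ or a BF with leaves of the form $h+\gamma_\nu$. We first treat a fixed BF and return to modes in Corollary 9.

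For a tuple $\pi=(\pi_i)_{i\in\mathcal I}$ of polynomials in $t$ of degree at most $n+1$, let $b^\pi$ be the BF with the same tree and with leaves $b_i^\pi:=b_i+\pi_i$. We identify $\pi$ with its coefficients in $\mathbb R^{(n+2)|\mathcal I|}$. If all $\pi_i\le0$ on $\mathcal T$, then $b^\pi\le b$, so enforcing $b^\pi\ge0$ enforces $b\ge0$.

**Proposition 3.** Let $\mathcal C$ be bounded and $\ell=0$.

(a) Suppose that for every $y\in\mathcal C$ with $b(y)=0$ and every clause $\mathcal S$ leading at $y$, some $v\in\mathcal U$ satisfies $\nabla b_i(y)F(y,v)>0$ for all $i\in\mathcal S\cap\mathcal A(y)$. Then $b$ is clause-wise strict for some linear rate. With the same rate, so is $b^\pi$ for all sufficiently small $\pi$ with $\pi_i\le0$ on $\mathcal T$.

(b) Suppose that $\mathcal U=\mathbb R^m$, that $g$ has rank $n$ everywhere, and that the leaves are concave in $x$. Suppose also that, for some $b_{\min}>0$, no $b(t,\cdot)$ with $t\in\mathcal T$ has a local maximum with value in $[0,b_{\min}]$. Then for every $\delta>0$ there is a BF $\tilde b$ that satisfies the hypothesis of (a) and $b-\delta\le\tilde b\le b$ on $\mathcal T\times\mathbb R^n$.

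For fully actuated systems with bounded safe sets, part (b) recovers the hypotheses of [1] in each fixed mode, up to an arbitrarily small tightening. The tree of $\tilde b$ lists all clauses of $b$ and may be large.

### B. Controller Design

Let $c(y,u):=(u-u_{\rm nom}(y))^TQ(u-u_{\rm nom}(y))$, where $Q$ is symmetric positive definite and $u_{\rm nom}$ is continuous. The *exact controller* is

$$\kappa(y):=\operatorname*{argmin}_{u\in\mathcal U}\ c(y,u)\quad\text{s.t.}\quad b'(y;F(y,u))\ge-\alpha(b(y)).\tag{5}$$

It is set-valued. For $u_{\rm nom}=0$ and $\mathcal U=\mathbb R^m$, it is problem (9) of [1].

*Remark 1.* Evaluating (5) is NP-hard, even for strict CBFs. Given a 3-SAT formula in $N$ variables, form $\Phi(x_1,\dots,x_N)$ by replacing literals by $\pm x_l$ and $\wedge,\vee$ by $\min,\max$. Take $\dot x=u\in\mathbb R^{N+1}$, $c=\|u\|^2$, $\alpha(s)=s$ and $b=\Phi+x_{N+1}/(2N)+1-2t$. At $y=0$, the constraint reads $\Phi(u)+u_{N+1}/(2N)\ge1$. If the formula is satisfiable, the optimal cost is at most $N$. Otherwise $\Phi\le0$ everywhere and the cost is at least $4N^2$.

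For a nonempty $\mathcal P\subseteq\mathcal I$, let

$$q_{\mathcal P}(y):=\operatorname*{argmin}_{u\in\mathcal U}\ c(y,u)\quad\text{s.t.}\quad r_i(y,u)\ge0\ \ \forall i\in\mathcal P,\tag{6}$$

whenever this convex program is feasible. It is a quadratic program if $\mathcal U$ is a polyhedron. The *convex controller* is $q(y):=q_{\mathcal A(y)}(y)$. This is essentially the active-component program analyzed in [5], but we do not assume that it is feasible everywhere.

For $y\in\mathcal D$, let $\bar\kappa(y)$ be the set of limits of sequences $u_j\in\kappa(y_j)$ with $y_j\in\mathcal D$ and $y_j\to y$. A *limiting solution* is a trajectory that satisfies (4) and $u(t)\in\bar\kappa(y(t))$ a.e. No convex hull is taken in this definition.

We say that $u$ is *supported* at $y$ if $u=q(y)=q_{\mathcal P}(y)$ for some nonempty set $\mathcal P\subseteq\mathcal A(y)$ that is strictly feasible at $y$ and is a proper subset unless $y$ is conjunctive. The following lemma connects the two controllers.

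**Lemma 4.** Let $b$ be a strict CBF and $y\in\mathcal D$. If $u\in\operatorname{co}\bar\kappa(y)$ and $r_i(y,u)\ge0$ for all $i\in\mathcal A(y)$, then $u\in\bar\kappa(y)$ and $u$ is supported at $y$.

**Theorem 5.** Let $b$ be a strict CBF. For trajectories starting at any $y_0\in\mathcal C\cap\mathcal D$, the following hold.

(a) Every solution of $\kappa$ is a limiting solution. Along every limiting solution, $u(t)$ is supported at $y(t)$ for a.e. $t$; in particular, it is a solution of $q$.

(b) Every solution of $q$ satisfies (4) and remains in $\mathcal C$.

(c) Limiting solutions exist. Each extends to one that is either defined on $[t_0,t_2]$ or unbounded. If $\mathcal C$ is bounded, the first alternative holds.

**Corollary 6.** Let $\mathcal U$ be compact and $\ell=0$. Then $b$ is a CBF with rate $\alpha_0$ if and only if, for every $\eta>0$, the controller $q$ with rate $(1+\eta)\alpha_0$ has a solution from every point of $\mathcal D$.

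### C. Sampled-Data Implementation

The law $q$ reacts only to exact ties, and its Filippov solutions can be unsafe [5]. For implementation we therefore use a different program, whose limits are solutions of $q$.

Choose sampling times $t_0=s_0<s_1<\dots<s_K=t_2$ with gaps at most $\tau$. At $y_k:=y(s_k)$, choose any leading clause $\mathcal S$ and apply on $[s_k,s_{k+1})$ the input

$$u_k:=\operatorname*{argmin}_{u\in\mathcal U}\ c(y_k,u)\quad\text{s.t.}\quad r_i(y_k,u)\ge-\frac{b_i(y_k)-b(y_k)}{\tau}\ \ \forall i\in\mathcal S.\tag{7}$$

Each step needs one tree evaluation and one convex program with at most $|\mathcal I|$ barrier constraints.

**Theorem 7.** Let $b$ be clause-wise strict, let $\mathcal C$ be bounded, and let $y_0\in\mathcal D$ satisfy $b(y_0)>0$.

(a) For all sufficiently small $\tau$, every program (7) encountered is feasible, the trajectory exists on $[t_0,t_2]$, and $b(y(t))>0$ on this whole interval.

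(b) Every sequence of such trajectories with $\tau\to0$ has a subsequence whose states converge uniformly and whose inputs converge strongly in $L^2$. The limit is a solution of $q$, and $u(t)$ is supported at $y(t)$ for a.e. $t$.

### D. Exact Optimality and Task Satisfaction

The exact controller need not have solutions (Example 3). The next theorem shows that this failure is confined to a null set of offsets, which does not depend on the initial point.

**Theorem 8.** Let $f,g,u_{\rm nom},\alpha$ and the leaves be $C^\infty$, and let $\mathcal U$ be a polyhedron, possibly $\mathbb R^m$. For almost every $\pi$, if $b^\pi$ is a strict CBF, then the following hold for $b^\pi$.

(a) It is clause-wise strict.

(b) Every limiting solution starting in $\mathcal C\cap\mathcal D$, and every limit in Theorem 7(b), satisfies
$$\kappa(y(t))=\{u(t)\}\quad\text{for a.e. }t.$$
In particular, Theorem 5(c) holds for solutions of the exact controller (5).

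(c) Along each of these trajectories, the input $t\mapsto q(y(t))$ is continuous on an open set of full measure.

Under Proposition 3(a), $b^\pi$ is a strict CBF for all small $\pi$ that are negative on $\mathcal T$. These offsets form a nonempty open set. For smooth data and polyhedral inputs, almost every such tightening therefore has all the properties in Theorem 8.

Finally, we return to the task $\phi$. The deadlines divide $[0,\max_\nu\beta_\nu]$ into finitely many intervals. A mode is *possible* on such an interval if the deadlines of its fulfilled atoms are no later than the start, and those of its pending atoms are no earlier than the end. A *limiting solution for $\phi$* is a trajectory that, between consecutive deadlines and mode changes, is a limiting solution for the current $b^{\sigma(t)}$.

**Corollary 9.** On each of these intervals, let every finite $b^\sigma$ with $\sigma$ possible be a strict CBF with $\ell=0$ and a bounded safe set. Let $0<b^{\sigma(0)}(0,x_0)<\infty$.

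Then limiting solutions for $\phi$ exist, and each extends to a time at which $b^{\sigma(t)}=+\infty$. The resulting signal satisfies $\phi$ however it is continued.

If these BFs are clause-wise strict, the controller (7) also achieves $\phi$ for small $\tau$, provided the deadlines are sampling times and $\sigma(s_k)$ is available to the controller.

## IV. Examples

Throughout this section, $c=\|u\|^2$, $\alpha(s)=s$, $\ell=0$ and $\mathcal T=[0,2]$.

**Example 1 (incompatible alternatives).** Let $\dot x=u\in[-1,1]$ and

$$b=\min\{\max\{x+1-t,\,-x+1-t\},\ 4-x,\ 4+x\}.$$

This encodes reaching $|x|\ge1$ at time $2$ while keeping $|x|\le4$.

The BF is clause-wise strict. If a leading clause has one active leaf, one of the inputs $\pm1$ works. If it has two, then $b=(5-t)/2>1$ and $u=0$ works. Hence Theorems 5 and 7 apply.

At $(t,x)=(1/2,0)$, the program defining $q$ demands $\pm u\ge1/2$ and is infeasible. Nevertheless, $x(t)=t-1+\frac12e^{1/2-t}$ is a solution of $q$ from this point.

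No continuous feedback with values in $[-1,1]$ keeps $\mathcal C$ invariant. Indeed, solving its closed loop backward from the unsafe point $(2,0)$ gives $|x(0)|\le2$, where $b\ge1$.

**Example 2 (the assumptions of [1] do not give a CBF).** Let $\dot x_1=u\in\mathbb R$, $\dot x_2=-1$ and $b=\min\{x_2+x_1,x_2-x_1\}$. The predicates are affine with $L_gh=\pm1$, there are no time offsets, and $b$ has no local maximum. So Assumptions 1–3 of [1] hold. Yet every trajectory from $x(0)=(0,1)$ is unsafe for $t>1$.

**Example 3 (the exact controller has no solution).** Let $\mathcal U=\mathbb R^2$, $b=\max\{x_1,x_2\}$, $x(0)=(1,1,0,0)$ and

$$\begin{aligned}\dot x_1&=-x_1+u_1+x_4u_2-1-x_4^2,&\qquad\dot x_3&=x_4-u_2,\\ \dot x_2&=-x_2+u_1-1-4x_3,&\dot x_4&=1.\end{aligned}$$

The assumptions of [1] hold, and a large $u_1$ shows that $b$ is clause-wise strict. For a maximum of two leaves, the controller (16)–(17) of [1] coincides with (5).

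Suppose $\kappa$ has a solution, and put $d:=x_1-x_2$. We have $x_4=t$. The minimizers for the two leaves have $u_2=t$ and $u_2=0$, so $x_3\ge0$. They are

$$\begin{aligned}u^{(1)}&=(1,t),&&\text{giving }\ \dot d=-d+4x_3,\\ u^{(2)}&=(1+4x_3,0),&&\text{giving }\ \dot d=-d+4x_3-t^2.\end{aligned}$$

The controller uses $u^{(1)}$ if $d>0$, $u^{(2)}$ if $d<0$, and the cheaper one if $d=0$. Once $d$ is positive it stays positive. This leaves two cases.

- If $d>0$ for all $t>0$, then $u=u^{(1)}$ a.e. Hence $x_3\equiv0$ and $d\equiv0$, a contradiction.
- Otherwise $d\le0$ on some $[0,t^*]$ with $t^*>0$. At a.e. time in this interval with $u=u^{(1)}$, we have $d=\dot d=0$ and hence $x_3=0$. But then $u^{(2)}=(1,0)$ is strictly cheaper. So $u=u^{(2)}$ a.e., which gives $x_3=t^2/2$ and $\dot d=-d+t^2$. Thus $d>0$, again a contradiction.

The exceptional set in Theorem 8 therefore cannot be removed. In contrast, $q$ has the solution $u=(1,t)$, $x=(e^{-t},e^{-t},0,t)$.

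**Example 4 (strictness is needed).** Let $\dot x_1=1-u$, $\dot x_2=-x_2+x_1^2(u-1)$, $\mathcal U=[0,1]$ and $b=x_2$. The input $u=1$ shows that $b$ is a CBF. Under $q$, we have $\dot x_1=1$ where $x_1=0$ and $\dot x_1=0$ elsewhere, which has no solution from $x_1=0$. So $\eta=0$ cannot be allowed in Corollary 6.

## V. Conclusion

For min–max barriers, the strict directional-derivative condition suffices for a safe closed loop with Carathéodory solutions, without compatibility between disjuncts. With a bounded safe set and the clause-wise condition, solutions are obtained as limits of a sampled controller that solves one convex program per step. For smooth data, polyhedral inputs and generic offsets, the clause-wise condition follows from the strict CBF condition, and these limits are exactly optimal for the nonconvex problem at almost every time. We make no claim about uniqueness of solutions, rates of convergence or nested temporal operators.

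## Appendix

We repeatedly use that the derivative of a locally absolutely continuous function vanishes a.e. on its zero set.

***Proof of Lemma 1.*** Since $b$ is locally Lipschitz, $b\circ y$ is locally absolutely continuous, and its derivative equals $b'(y;\dot y)$ a.e. Applying the fact above to $(b_i-b)\circ y$ shows that, for a.e. $t$, this derivative also equals $\nabla b_i(y)\dot y$ for every $i\in\mathcal A(y(t))$. The equivalences follow.

Put $z(t):=e^{-L(t-t_0)}b(y_0)$. At a.e. time with $b(y(t))<z(t)$, we have $\frac d{dt}b\ge-\alpha(z)\ge\dot z$. Hence $\max\{z-b\circ y,0\}$ is nonincreasing, and it starts at zero. ∎

***Proof of Lemma 2.*** (a) Let $i\in\mathcal S\cap\mathcal A(y)$. Since $\mathcal S$ is leading, the node values are nondecreasing along the path from the root to $i$. Both ends have value $b(y)$, so all nodes on the path do.

Suppose $i\notin\mathcal S'$. Then $\mathcal S'$ leaves this path at a maximum, through a child whose value is at most $b(y)$. Some leaf of $\mathcal S'$ below that child has value at most $b(y)$, and hence exactly $b(y)$ because $\mathcal S'$ is active. This leaf lies in $\mathcal S'\cap\mathcal A(y)$ but not in $\mathcal S$, a contradiction.

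(b) Let $y$ lie in the compact closure of a set $\mathcal Z$ as in Definition 1. For $y'$ near $y$, every clause leading at $y'$ is leading at $y$, and $\mathcal A(y')\subseteq\mathcal A(y)$. By (2) and continuity, the finitely many inputs provided by Definition 2 at $y$ give (3) with a positive margin on a neighborhood of $y$. Finitely many such neighborhoods cover $\mathcal Z$. ∎

***Proof of Proposition 3.*** (a) We claim that for $\alpha(s)=\lambda s$ with $\lambda$ large, the condition of Definition 2 holds on all of the compact set $\mathcal C$. Otherwise it fails for a fixed clause $\mathcal S$ at points $y_j\to y$ with $\lambda_j\to\infty$. Then $\mathcal S$ is leading at $y$, and $\mathcal A(y_j)\subseteq\mathcal A(y)$ eventually. If $b(y)=0$, the assumed input at $y$ works at $y_j$ for large $j$. If $b(y)>0$, any fixed input works, because $\lambda_jb(y_j)\to\infty$. This proves the claim.

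Fix such a $\lambda$. Suppose the condition fails for $b^{\pi^j}$ at $y_j$, where $\pi^j\to0$ is nonpositive on $\mathcal T$. Then $y_j\in\mathcal C$. Along a subsequence, $y_j\to y$, and the offending clause and its set of active leaves are fixed. For $b$, this clause is leading at $y$ and these leaves are active at $y$. The input given by the claim at $y$ then works for large $j$, a contradiction.

(b) We may assume $\delta\le b_{\min}$. Choose a closed ball $\mathcal X$ with $\mathcal C\subseteq\mathcal T\times\mathcal X$, and set

$$b_{\mathcal S}:=\min_{i\in\mathcal S}b_i,\qquad m_{\mathcal S}(t):=\max_{x\in\mathcal X}b_{\mathcal S}(t,x),$$
$$\mathcal Z_{\mathcal S}:=\{y\in\mathcal T\times\mathcal X\mid0\le b_{\mathcal S}(y)=m_{\mathcal S}(t)\le b_{\min}\}.$$

The functions $m_{\mathcal S}$ are continuous and the sets $\mathcal Z_{\mathcal S}$ are compact.

For each $y\in\mathcal Z_{\mathcal S}$ there is a clause $\mathcal S'$ with $b_{\mathcal S'}(y)\ge b_{\mathcal S}(y)$ and $m_{\mathcal S'}(t)>m_{\mathcal S}(t)$. If $b(y)>b_{\mathcal S}(y)$, any active clause will do. Otherwise $x$ is not a local maximizer of $b(t,\cdot)$. Then some $\mathcal S'$ satisfies $b_{\mathcal S'}(t,x_j)>b(y)\ge0$ along a sequence $x_j\to x$, and this $\mathcal S'$ will do.

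Take a constant $\bar m$ larger than all $m_{\mathcal S}$, and put $\rho_{\mathcal S}:=\epsilon(m_{\mathcal S}-\bar m)$. For small $\epsilon>0$,

$$-\delta<\rho_{\mathcal S}<0\ \text{ on }\mathcal T,\qquad\tilde b:=\max_{\mathcal S'}(b_{\mathcal S'}+\rho_{\mathcal S'})>b_{\mathcal S}+\rho_{\mathcal S}\ \text{ on }\mathcal Z_{\mathcal S}.$$

By compactness, these inequalities persist when the $\rho_{\mathcal S}$ are replaced by uniformly close polynomials. Then $\tilde b$ is a BF with the required bounds.

Let $\tilde b(y)=0$ with leading clause $\mathcal S$. Then $b_{\mathcal S}(y)\in(0,\delta)$, $x\in\mathcal X$ and $y\notin\mathcal Z_{\mathcal S}$. So $b_{\mathcal S}(t,x')>b_{\mathcal S}(y)$ for some $x'$. Concavity gives $\partial_xb_i(y)(x'-x)>0$ for the active leaves of $\mathcal S$. It remains to choose $v$ with $f(x)+g(x)v=\mu(x'-x)$ and $\mu$ large. ∎

***Proof of Lemma 4.*** We first record a continuity property.

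> **(C)** If $\mathcal P$ is strictly feasible at $y$, then $q_{\mathcal P}$ is defined and continuous near $y$.

To see this, let $v$ be a strictly feasible input. For each $\theta\in(0,1]$, the input $(1-\theta)q_{\mathcal P}(y)+\theta v$ is feasible in (6) at all $y'$ near $y$. Hence $q_{\mathcal P}$ is bounded near $y$. Every cluster point of $q_{\mathcal P}(y')$ as $y'\to y$ is feasible at $y$ and, letting $\theta\to0$, has cost at most $c(y,q_{\mathcal P}(y))$. So it equals $q_{\mathcal P}(y)$. Since strict feasibility is an open condition, (C) follows.

Now let $w\in\bar\kappa(y)$, say $w=\lim w_j$ with $w_j\in\kappa(y_j)$ and $y_j\to y$. By (2) and (3), there are $\varepsilon>0$, bounded inputs $v_j$ and clauses $\mathcal S_j$ active at $y_j$ such that $r_i(y_j,v_j)\ge\varepsilon$ for $i\in\mathcal S_j\cap\mathcal A(y_j)$. Along a subsequence, $v_j$ converges and $\mathcal P:=\mathcal S_j\cap\mathcal A(y_j)$ is fixed. Then:

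- $\mathcal P$ is a nonempty subset of $\mathcal A(y)$ and is strictly feasible at $y$;
- for large $j$, $q_{\mathcal P}(y_j)$ is feasible in (5) at $y_j$.

Suppose that $\mathcal P=\mathcal A(y)$ and that $y$ is not conjunctive. Choose a clause $\mathcal S'$ active at $y$ with $\mathcal A(y)\not\subseteq\mathcal S'$. For large $j$, we have $\mathcal A(y_j)=\mathcal A(y)$, and the leaves in $\mathcal S'\setminus\mathcal A(y)$ exceed $b$ at $y_j$. So $\mathcal S'$ is active at $y_j$, and both properties also hold for $\mathcal S'\cap\mathcal A(y)$. We may therefore take $\mathcal P$ to be proper unless $y$ is conjunctive.

Optimality gives $c(y_j,w_j)\le c(y_j,q_{\mathcal P}(y_j))$. Using (C) and the assumption on $u$, we obtain

$$c(y,w)\le c(y,q_{\mathcal P}(y))\le c(y,q(y))\le c(y,u).\tag{8}$$

The input $u$ is a convex combination, with positive weights, of points $w\in\bar\kappa(y)$, each of which satisfies $c(y,w)\le c(y,u)$. By strict convexity of $c(y,\cdot)$, all these points equal $u$. Thus $u\in\bar\kappa(y)$, and (8) with $w=u$ consists of equalities. Uniqueness of the minimizers in (6) gives $u=q(y)=q_{\mathcal P}(y)$. ∎

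***Proof of Theorem 5.*** By Lemma 1, solutions of $\kappa$ and of $q$ satisfy (4). Every trajectory from $y_0$ that satisfies (4) remains in $\mathcal C$, with $b$ bounded below by a constant larger than $\ell$. This proves (b), and (a) follows from Lemmas 1 and 4.

For (c), we use Haddad's viability theorem [20, Ch. 3]:

> Let $\mathcal K\subseteq\mathbb R^d$ be locally compact. Let $G:\mathcal K\rightrightarrows\mathbb R^d$ be upper semicontinuous with nonempty compact convex values. If $G(p)$ meets the contingent cone of $\mathcal K$ at every $p\in\mathcal K$, then $\dot p\in G(p)$ has a local solution in $\mathcal K$ from every point of $\mathcal K$.

The feasible set of (5) is closed. By (3) and coercivity of $c$, the map $\kappa$ has nonempty values on $\mathcal D$ and is bounded on every set $\mathcal Z$ as in Definition 1. Enlarging $\mathcal Z$ slightly shows the same for $\bar\kappa$. Since $\bar\kappa$ has a closed graph over $\mathcal D$, the map $\operatorname{co}\bar\kappa$ is upper semicontinuous with compact convex values.

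Let $\mathcal Z$ be the intersection of $\mathcal D$ with a small open ball around $y_0$. Let $R$ bound $|\alpha(b(y))|$ and $|b'(y;F(y,u))|$ for $y\in\mathcal Z$ and $u\in\kappa(y)$. On the locally compact set $\mathcal K:=\{(y,b(y))\mid y\in\mathcal Z\}$, define

$$G(y,z):=\{(F(y,u),\rho)\mid u\in\operatorname{co}\bar\kappa(y),\ -\alpha(z)\le\rho\le R\}.$$

This map is upper semicontinuous, and its values are compact and convex because $F$ is affine in $u$. For $u\in\kappa(y)$, the vector $(F(y,u),b'(y;F(y,u)))$ belongs to $G(y,b(y))$ and to the contingent cone of $\mathcal K$.

The viability theorem and Filippov's measurable selection lemma give a trajectory from $y_0$ that satisfies (4) and $u(t)\in\operatorname{co}\bar\kappa(y(t))$ a.e. By Lemmas 1 and 4, $u(t)\in\bar\kappa(y(t))$ a.e. So it is a limiting solution.

By Zorn's lemma, every limiting solution has a maximal extension. If this extension is bounded, it stays in a set on which $\bar\kappa$ is bounded. It is then Lipschitz and is defined at its final time, where $b\ge0$ and $b>\ell$. If that time were less than $t_2$, local existence would contradict maximality. ∎

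***Proof of Corollary 6.*** A CBF with rate $\alpha_0$ is strict with rate $(1+\eta)\alpha_0$, so Theorem 5 gives one direction.

Conversely, take a solution of $q$ from $y_0\in\mathcal D$. The average $v_\delta$ of its input over $[t_0,t_0+\delta]$ lies in $\mathcal U$, and $y(t_0+\delta)=y_0+\delta F(y_0,v_\delta)+o(\delta)$. Let $v$ be a cluster point of $v_\delta$ as $\delta\to0$. Integrating (4) and using that $b$ is locally Lipschitz gives

$$b'(y_0;F(y_0,v))\ge-(1+\eta)\alpha_0(b(y_0)).$$

Let $\eta\to0$, and use compactness of $\mathcal U$ and continuity of (2) in $w$. ∎

***Proof of Theorem 7.*** Let $L$ be a Lipschitz constant of $\alpha$ on $[0,\max_{\mathcal C}b]$. Put $\delta:=\frac12e^{-2L(t_2-t_0)}b(y_0)$, and let $\mathcal Z$ be the compact set $\{y\in\mathcal C\mid b(y)\ge\delta\}$. We first note the following.

> **(F)** Let $y^j\to y$ in $\mathcal Z$, let $\tau_j\to0$, and let $\mathcal S$ be leading at every $y^j$. Then $\mathcal S$ is leading at $y$. With $\mathcal P:=\mathcal S\cap\mathcal A(y)$, the inputs $q_{\mathcal P}(y^j)$ converge to $q_{\mathcal P}(y)$ and are eventually feasible in (7) at $(y^j,\tau_j)$.

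The convergence follows from Definition 2 and (C). For $i\in\mathcal P$, the right-hand side of (7) is nonpositive, and for $i\in\mathcal S\setminus\mathcal P$ it tends to $-\infty$. This proves (F).

(a) By (F) and compactness, there is an $M$ such that, for small $\tau$, all programs (7) at points of $\mathcal Z$ are feasible with minimizers of norm at most $M$. For small $\tau$, the trajectory under such an input exists throughout the sampling interval and stays in a fixed compact neighborhood of $\mathcal Z$.

Uniform continuity on that neighborhood gives a function $\omega(\tau)\to0$ with the following property. If $y_k\in\mathcal Z$, $i\in\mathcal S$ and $0\le\theta\le s_{k+1}-s_k$, then

$$\begin{aligned}b_i(y(s_k+\theta))&\ge b_i(y_k)+\theta r_i(y_k,u_k)-\theta\alpha(b(y_k))-\theta\omega(\tau)\\&\ge b(y_k)-\theta\alpha(b(y_k))-\theta\omega(\tau).\end{aligned}\tag{9}$$

The second step uses (7), $\theta\le\tau$ and $b_i(y_k)\ge b(y_k)$. Since $b\ge\min_{i\in\mathcal S}b_i$, the last expression also bounds $b(y(s_k+\theta))$ from below.

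Take $\tau$ so small that $L\tau\le1/2$ and $(t_2-t_0)\omega(\tau)\le\delta$. Then $1-L\theta\ge e^{-2L\theta}$, and induction on $k$ yields

$$b(y(t))\ge e^{-2L(t-t_0)}b(y_0)-(t-t_0)\omega(\tau)\ge\delta.$$

(b) Denote the trajectories by $(y^j,u^j)$. The inputs are uniformly bounded and the states are uniformly Lipschitz. Along a subsequence, $y^j\to y$ uniformly and $u^j\to u$ weakly in $L^2$. The limit is a trajectory, because (1) is affine in $u$ and $\mathcal U$ is closed and convex.

Summing (9) over sampling intervals and passing to the limit gives

$$b(y(t'))-b(y(t))\ge-\int_t^{t'}\alpha(b(y(s)))\,ds\qquad\text{for }t\le t'.$$

So (4) holds. By Lemma 1, $u(t)$ is feasible in the program defining $q(y(t))$ for a.e. $t$.

Fix such a $t$, and apply (F) to the last sample points up to time $t$, along each subsequence on which the chosen clause is constant. With all terms evaluated at $t$, this gives

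$$\limsup_jc(y,u^j)\le\max_{\mathcal S\text{ leading at }y}c\big(y,q_{\mathcal S\cap\mathcal A(y)}(y)\big)\le c(y,q(y))\le c(y,u).\tag{10}$$

Weak lower semicontinuity and the reverse Fatou lemma give

$$\int c(y,u)\le\liminf_j\int c(y,u^j)\le\limsup_j\int c(y,u^j)\le\int\limsup_jc(y,u^j).$$

Hence (10) consists of equalities a.e., and $\int c(y,u^j)\to\int c(y,u)$. Thus $u^j-u_{\rm nom}(y)$ converges weakly, and its $Q$-weighted $L^2$ norm converges to that of the limit. This implies strong convergence.

The equalities in (10) give $u=q(y)=q_{\mathcal P}(y)$ a.e., where $\mathcal P=\mathcal S\cap\mathcal A(y)$ for some leading clause $\mathcal S$. This set is strictly feasible. If $\mathcal P=\mathcal A(y)$, then $y$ is conjunctive by Lemma 2(a). So $u$ is supported at $y$. ∎

***Proof of Theorem 8.*** Active sets, clauses, the functions $r_i$ and the controllers now refer to $b^\pi$. We exclude two null sets of offsets.

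*First null set.* For $a\in\mathcal J\subseteq\mathcal I$, put $\Psi:=(b_i^\pi-b_a^\pi)_{i\in\mathcal J\setminus\{a\}}$. Fix the nonconstant coefficients of $\pi$. By Sard's theorem, for almost all constant coefficients, zero is a regular value of $\Psi$, of $\Psi(t_1,\cdot)$ and of $\Psi(t_2,\cdot)$. The set of $\pi$ for which this fails is $\sigma$-compact, and hence null by Fubini's theorem. We exclude it for all $a$ and $\mathcal J$.

*Second null set.* We show that for almost every $\pi$, every solution of $q$ satisfies, for a.e. $t$,

$$q_{\mathcal P}(y(t))\ne q(y(t))\quad\text{whenever }\ \emptyset\ne\mathcal P\subsetneq\mathcal A(y(t)).\tag{11}$$

Fix a set $\mathcal P\subseteq\mathcal I$ and indices $a\in\mathcal P$, $l\notin\mathcal P$. Consider the inequalities that define $\mathcal U$, together with

$$\nabla b_i^\pi(y)F(y,u)+\alpha(b_a^\pi(y))\ge0,\qquad i\in\mathcal P.$$

Fix a possibly empty subfamily $\mathcal R$ of these constraints. Let $\mathcal O\subseteq\mathbb R^{1+n}$ be the open set on which their gradients in $u$ are linearly independent. It does not depend on $\pi$.

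For $y\in\mathcal O$, let $w(y)$ minimize $c(y,\cdot)$ over $\mathbb R^m$ subject to equality in $\mathcal R$. Put $X(y):=F(y,w(y))$ and $\chi:=b_l-b_a^\pi$. Both are smooth in $y$ and in $\pi':=(\pi_i)_{i\ne l}$, and neither depends on $\pi_l$.

For a trajectory, let $\mathcal E$ be the set of times at which

$$y(t)\in\mathcal O,\qquad\dot y(t)=X(y(t)),\qquad\pi_l(t)+\chi(y(t))=0.$$

Suppose $\mathcal E$ has positive measure. Differentiating the last identity repeatedly a.e. on $\mathcal E$, we find a point $y=(t,x)\in\mathcal O$ with $\pi_l^{(k)}(t)=-L_X^k\chi(y)$ for $k=0,\dots,n+1$, where $L_X$ is the Lie derivative. Therefore

$$\pi_l(s)=-\sum_{k=0}^{n+1}L_X^k\chi(y)\,\frac{(s-t)^k}{k!}.$$

So $\pi$ lies in the image of a smooth map of $(y,\pi')$, and this map does not depend on the trajectory. Its domain has dimension

$$(n+1)+(n+2)(|\mathcal I|-1)=(n+2)|\mathcal I|-1,$$

so its image is null. We exclude these images for the finitely many choices of $(\mathcal P,a,l,\mathcal R)$. All sets $\mathcal E$ are then null, for every trajectory.

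Now suppose that (11) fails at a time at which $\dot y=F(y,q(y))$. Choose $a\in\mathcal P$ and $l\in\mathcal A(y)\setminus\mathcal P$. The gradient of the cost at $q_{\mathcal P}(y)$ lies in the span of the gradients of the binding constraints. Let $\mathcal R$ be a basis chosen from these constraints. Then $q_{\mathcal P}(y)=w(y)$, so this time belongs to the corresponding set $\mathcal E$. This proves (11).

For the rest of the proof, fix a nonexcluded $\pi$ for which $b^\pi$ is a strict CBF, and drop the superscript.

(a) Let $t\in\mathcal T$ and $b(y)>\ell$, let $\mathcal S$ be leading at $y$, and put $\mathcal P:=\mathcal S\cap\mathcal A(y)$. Choose $a\in\mathcal P$. Apply the implicit function theorem to $\Psi$ with $\mathcal J=\mathcal A(y)$, solving for $x$ alone if $t\in\{t_1,t_2\}$. This gives points $y_j\in\mathcal D$ with $y_j\to y$ and

$$b_i(y_j)=b_a(y_j)\ \ (i\in\mathcal P),\qquad b_i(y_j)<b_a(y_j)\ \ (i\in\mathcal A(y)\setminus\mathcal P).$$

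By (2) and (3), along a subsequence there are $\varepsilon>0$, inputs $v_j\to v$ and a fixed clause $\mathcal S'$ active at $y_j$, with $r_i(y_j,v_j)\ge\varepsilon$ for $i\in\mathcal S'\cap\mathcal A(y_j)$. By continuity, $\mathcal S'$ is active at $y$.

For large $j$ we have $b(y_j)\ge\min_{i\in\mathcal S}b_i(y_j)=b_a(y_j)$. So $\mathcal S'$ contains no leaf of $\mathcal A(y)\setminus\mathcal P$, and Lemma 2(a) gives $\mathcal S'\cap\mathcal A(y)=\mathcal P$. The leaves in $\mathcal P$ have equal values at $y_j$, so $\mathcal S'\cap\mathcal A(y_j)=\mathcal P$ as well. In the limit, $r_i(y,v)\ge\varepsilon$ for all $i\in\mathcal P$.

(b) By Theorems 5(a) and 7(b), $u(t)$ is supported at $y(t)$ for a.e. $t$. By (11), the supporting set must be $\mathcal A(y(t))$. Hence, for a.e. $t$, this set is strictly feasible and $y(t)$ is conjunctive. At a conjunctive point, (2) shows that (5) is the program defining $q$. Thus $\kappa(y(t))=\{u(t)\}$.

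(c) Let $t$ be an interior time at which (11) holds, $y:=y(t)$ is conjunctive, and $\mathcal A:=\mathcal A(y)$ is strictly feasible. Almost every time has these properties.

Let $\lambda_i\ge0$, $i\in\mathcal A$, be Lagrange multipliers for $q(y)$, so that

$$c(y,u)-\sum_{i\in\mathcal A}\lambda_ir_i(y,u)\ge c(y,q(y))\qquad\text{for all }u\in\mathcal U.$$

For $\emptyset\ne\mathcal P\subsetneq\mathcal A$, it follows from (11) that

$$\sum_{i\in\mathcal A}\lambda_ir_i(y,q_{\mathcal P}(y))\le c(y,q_{\mathcal P}(y))-c(y,q(y))<0.$$

By (C), the left-hand side remains negative near $y$, with the same multipliers.

On a short interval $[t,t+\delta_t]$, define $V(s):=\sum_{i\in\mathcal A}\lambda_i(b_i-b)(y(s))$. Since $y$ is conjunctive, $V\ge0$, and clearly $V(t)=0$. By (4), $\dot V\le\sum_i\lambda_ir_i(y(s),u(s))$ a.e. So $\dot V<0$ a.e. where $\mathcal A(y(s))\ne\mathcal A$, while $\dot V=0$ a.e. where $\mathcal A(y(s))=\mathcal A$.

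The first of these two sets of times must therefore be null. It is relatively open, so it is empty. Hence $q(y(s))=q_{\mathcal A}(y(s))$ is continuous on $[t,t+\delta_t]$.

The union of the intervals $(t,t+\delta_t)$ is open. Those of our times $t$ that it misses have pairwise disjoint intervals, so there are only countably many of them. The union thus has full measure. ∎

***Proof of Corollary 9.*** Each atom changes its label at most once. The mode $\sigma(t')$ differs from the mode just before $t'$ only by newly fulfilled atoms, which cannot decrease $b^\sigma$. It differs from the mode just after $t'$ only by newly violated atoms, and these satisfy $B_\nu(y(t'))=0$. If $0<b^{\sigma(t')}(y(t'))<\infty$, such atoms lie strictly below the root value near $y(t')$. Replacing them by $-\infty$ then leaves the function $b^\sigma$ unchanged near $y(t')$.

This has two consequences. First, $b^{\sigma(t)}(y(t))$ never jumps down, so the argument of Lemma 1 gives a uniform positive lower bound. Second, being a limiting solution depends only on the function $b$ near the trajectory. Hence a limiting solution for $b^{\sigma(t')}$ starting at $y(t')$ is, for a short time, a limiting solution for $\phi$.

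Theorem 5 therefore allows continuation whenever $b^\sigma$ is finite. The inputs are bounded, because there are finitely many modes, the safe sets are bounded, and $b^\sigma$ has a positive lower bound. So a maximal solution is defined at its final time, and $b^\sigma=+\infty$ there. This happens no later than the last deadline, when no atom is pending.

By the choice of $\gamma_\nu$ and $\beta_\nu$, every fulfilled atom is satisfied. The value $b^\sigma=+\infty$ means that the fulfilled atoms alone make $\phi$ true.

For the sampled controller, choose the constants in the proof of Theorem 7(a) uniformly over the modes and intervals. By (9), all leaves of the chosen clause remain positive throughout the sampling interval, so no atom used by this clause becomes violated. Hence (9) also bounds $b^{\sigma(t)}(y(t))$ from below, and the same induction keeps this value positive until it equals $+\infty$. ∎

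## References

[1] A. Wiltz and D. V. Dimarogonas, "Handling disjunctions in signal temporal logic based control through nonsmooth barrier functions," *IEEE Conf. Decision and Control*, 2022. arXiv:2208.10803.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," *FORMATS/FTRTFT*, 2004.

[3] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Systems Letters*, 2019.

[4] P. Glotfelter, J. Cortés, and M. Egerstedt, "A nonsmooth approach to controller synthesis for Boolean specifications," *IEEE Trans. Automatic Control*, 2021.

[5] M. Alyaseen, N. Atanasov, and J. Cortés, "Safety-critical control of discontinuous systems with nonsmooth safe sets," arXiv:2412.15437.

[6] P. Ong, H. Lee, T. G. Molnar, D. Panagou, and A. D. Ames, "Combinatorial control barrier functions: Nested Boolean and p-choose-r compositions of safety constraints," arXiv:2509.10716.

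[7] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536.

[8] C. Jiang and A. Clark, "Verification framework for the union of control barrier functions," arXiv:2606.07892.

[9] P. Yu, X. Tan, and D. V. Dimarogonas, "Continuous-time control synthesis under nested signal temporal logic specifications," arXiv:2309.14347.

[10] P. Rousseas and D. V. Dimarogonas, "An operator-based approach to STL," arXiv:2605.28092.

[11] B. Cornet, "Existence of slow solutions for a class of differential inclusions," *J. Math. Anal. Appl.*, 1983.

[12] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," arXiv:1809.04831.

[13] M. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," arXiv:2303.09362.

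[14] M. Bivas and N. Ribarska, "Projection process with definable right-hand side," arXiv:1711.03315.

[15] A. Bressan, A. Cellina, and G. Colombo, "Upper semicontinuous differential inclusions without convexity," *Proc. Amer. Math. Soc.*, 1989.

[16] R. Rossi and G. Savaré, "Gradient flows of non convex functionals in Hilbert spaces and applications," *ESAIM: COCV*, 2006.

[17] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Curves of descent," *SIAM J. Control Optim.*, 2015.

[18] A. J. Taylor et al., "Safety of sampled-data systems with control barrier functions via approximate discrete time models," arXiv:2203.11470.

[19] A. Bacciotti and F. Ceragioli, "Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions," *ESAIM: COCV*, 1999.

[20] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.
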